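# Limits of Arrival Rate Pooling in Multinomial Logit Demand Estimation with a Known Market Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximum likelihood estimation of multinomial logit (MNL) demand with Poisson arrivals, unobserved no-purchases and a known market share $s$. Abdallah and Vulcano showed that, with one arrival rate per period or per assortment, the problem reduces to a concave program, and that a graph connectivity test decides whether the estimate is unique. We show that both properties can fail once a rate is shared by two assortments. If consecutive pairs of periods share a rate, then for every fixed rational $s$ the likelihood can have exponentially many isolated global maximizers, deciding uniqueness is coNP-hard, and maximizing the log-likelihood within an additive $N^{1-\gamma}$ is NP-hard for every fixed $\gamma\in(0,1]$. Here $N$ is the input size, with one record per transaction. These worst-case results hold even when the graph is complete.

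The same conclusions hold for a single common rate when the share is part of the input. For that model we also determine how the difficulty depends on the odds $r=s/(1-s)$. A branching minorization-maximization (MM) algorithm comes within an additive $\varepsilon$ of the global maximum in time $\exp(O((r+\log N)\log^2(N/\varepsilon)))$, which is quasi-polynomial for a fixed share. Under the exponential time hypothesis, time $2^{o(r)}N^{O(1)}$ is impossible.

*Key words:* demand uncensoring; maximum likelihood estimation; identifiability; computational complexity; MM algorithm

## 1. Introduction

A seller who records only sales and product availability must separate two explanations for a slow period: few customers came, or those who came disliked the assortment. A standard approach combines Poisson arrivals with MNL choice and uses an external estimate of the market share to fix the scale of the preference weights. The analyst must then decide how many arrival rates to estimate.

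Abdallah and Vulcano (2016), henceforth AV, settle the case in which every period has its own rate. The rates can be eliminated in closed form, and the remaining problem is concave in the logarithms of the weights. The estimate is unique exactly when a directed graph built from the transactions is strongly connected, and an MM algorithm then converges to it. The drawback is that a rate informed by one period cannot be estimated consistently.

The remedy is to pool periods. AV show that their analysis survives if periods with the same assortment share a rate (their Section 4.3). They choose this model because they regard the homogeneous model, with one rate for all periods, as hard to optimize. Store traffic, however, is usually thought to follow the calendar, so one would like to pool neighboring periods whatever was offered in them. This paper asks how far the guarantees of AV extend in that direction.

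Our first contribution is to show that they fail for the mildest such pooling. Suppose that periods 1 and 2 share a rate, periods 3 and 4 share another, and so on. Then, at every fixed rational market share, estimation is NP-hard even to a coarse approximation. Deciding whether the estimate is unique is coNP-hard, so no polynomial-time criterion can replace strong connectivity unless P = NP.

Our second contribution concerns the homogeneous model. It is NP-hard when the share is part of the input, but it can be solved to any fixed additive accuracy in quasi-polynomial time at every fixed share. The governing parameter is $r=s/(1-s)$. Under the exponential time hypothesis (ETH), the exponent of the running time is linear in $r$, up to logarithmic factors.

The difficulty is therefore not monotone in the number of rates:

| Arrival rates | Fixed share | Share part of the input |
|---|---|---|
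| One per period or per assortment (AV) | concave program | concave program |
| One per pair of periods | NP-hard | NP-hard |
| One in total | quasi-polynomial | NP-hard |

All results concern worst-case data and the likelihood with the market share constraint.

## 2. Literature Review

There are two established ways to separate arrivals from purchase probabilities. Talluri and van Ryzin (2004) and Newman et al. (2014) assume a common rate and use, respectively, an EM algorithm and a two-step method. Neither guarantees a global maximum. Vulcano et al. (2012) and AV allow period-specific rates and use the market share. Our models keep the share information and add pooling.

Several papers address the lack of concavity in related models. Subramanian and Harsha (2021) replace the likelihood by a loss that they minimize through integer programming. Remenyi and Luo (2020) extend the MM algorithm of AV to bounded arrival rates. Wang et al. (2026) study a common rate with unobserved stockout times, and note that stationary points of their likelihood need not be maximizers. Pham and Mai (2026) give a global method for the nested logit likelihood whose cost is exponential in the number of nests. We know of no earlier complexity lower bound, or quasi-polynomial global algorithm, for the problems studied here.

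Our methods borrow from several sources. Encoding cliques in an optimization problem over a simplex goes back to Motzkin and Straus (1965), and the double tangent in our reduction is the Maxwell construction from the theory of phase coexistence. The task here is to produce these structures from the few terms that sales data can contribute to a likelihood.

The algorithm uses tangent minorization, as in Hunter (2004), AV and Yuille and Rangarajan (2003). It also uses Maurey's sampling argument (Pisier 1981), which underlies the approximation schemes of Lipton et al. (2003) and Barman (2015); see Bernasconi et al. (2026) for a recent framework for such schemes. Their running times have exponents polynomial in the inverse of the normalized error. That is too costly here, because a constant error in the log-likelihood is a normalized error of order $1/N$. We obtain a polylogarithmic dependence by showing that global optimality forces the error of every MM step to be approximately sparse.

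## 3. Model description

### 3.1. Basics

There are $n$ products, forming a set $\mathcal N$, and $T$ periods of equal length. In period $t$ a nonempty assortment $S_t$ is offered and $z_{it}$ units of product $i\in S_t$ are sold. Let $m_t=\sum_i z_{it}$, $K_i=\sum_t z_{it}$ and $M=\sum_t m_t$. As in AV, we assume $K_i\ge1$ for every product. A period may have no sales.

Products have weights $v_i>0$, and the no-purchase option has weight one. For any vector $v$, write $v(S)=\sum_{i\in S}v_i$. If $\lambda_t>0$ is the arrival rate, the counts $z_{it}$ are independent Poisson variables with means $\lambda_tv_i/(1+v(S_t))$. The market share $s\in(0,1)$ is a known rational number, and it restricts the weights to

$$\mathcal V=\{v>0: v(\mathcal N)=r\},\qquad r=\frac{s}{1-s}.$$

The *size* $N$ of an instance is $n+T+M$ plus the denominator of $s$. Thus $N\ge5$ and $1/N\le r\le N$. Since transactions are counted one by one, our hardness results do not rely on exponentially large numbers.

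### 3.2. Incomplete data likelihood function

Up to a constant, the log-likelihood is

$$\ell(v,\lambda)=\sum_{i\in\mathcal N}K_i\log v_i+\sum_{t=1}^T\left[m_t\log\frac{\lambda_t}{1+v(S_t)}-\lambda_t\frac{v(S_t)}{1+v(S_t)}\right].\tag{1}$$

We maximize (1) over $v\in\mathcal V$ under one of two restrictions on the rates.

- In the **paired model**, $T$ is even and $\lambda_{2t-1}=\lambda_{2t}$ for all $t$.
- In the **homogeneous model**, all rates are equal.

A feasible point is *$\varepsilon$-optimal* if its log-likelihood is within $\varepsilon$ of the supremum.

Suppose that a pair of periods $t,t'$ in the paired model contains a sale, and put $p_t=v(S_t)/(1+v(S_t))$. The unique optimal rate for the pair is $(m_t+m_{t'})/(p_t+p_{t'})$. After substituting it, the pair contributes, up to a constant,

$$\sum_{u\in\{t,t'\}}\sum_{i\in S_u}z_{iu}\log\frac{v_i/(1+v(S_u))}{p_t+p_{t'}}.\tag{2}$$

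If $S_t=S_{t'}$, the argument of the logarithm is $v_i/v(S_t)$, and we recover the scale-invariant likelihood of AV. If the assortments differ, the scale no longer cancels and the share constraint becomes a real restriction.

## 4. Limits of the pooled demand models

The results of this section hold in each of two settings:

- **(P)** the paired model, with any fixed rational share $s\in(0,1)$;
- **(H)** the homogeneous model, with the share part of the input.

### 4.1. Identifiability

AV call a model identifiable on a data set if the likelihood has a unique feasible maximizer. Their graph $G(\mathcal N,E)$ has an arc $i\to j$ whenever $i$ is sold in a period in which $j\ne i$ is offered. With unrestricted rates, identifiability is equivalent to strong connectivity of this graph (their Proposition 3).

**Proposition 1.** *In both (P) and (H), the following statements hold for data whose graph $G(\mathcal N,E)$ is complete.*

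*(i) For every sufficiently large $\nu$, some instance with at most $\nu+3$ products and size polynomial in $\nu$ has exactly $\binom{\nu}{\lfloor\nu/2\rfloor}$ global maximizers.*

*(ii) Deciding whether the global maximizer is unique is coNP-hard.*

### 4.2. Hardness of estimation

**Proposition 2.** *Fix $\gamma\in(0,1]$. In both (P) and (H), computing an $N^{1-\gamma}$-optimal estimate is NP-hard, even when $G(\mathcal N,E)$ is complete. In (H), no algorithm does so in time $2^{o(r)}N^{O(1)}$ unless ETH fails.*

We use two known facts. Deciding whether a graph on $n_0$ vertices has a clique of a given size is NP-complete (Karp 1972). Under ETH, it cannot be done in time $2^{o(n_0)}$ (Impagliazzo et al. 2001).

### 4.3. The hard instances

We design sales data under which each of $\nu$ products has two plausible weights, one low and one high. The market share dictates how many weights are high, and a few further periods determine which. The two weights come from the following functions:

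$$\text{(H):}\quad f(y)=3\log y-\frac{12y}{1+y},\qquad \chi(y)=-\frac{6y}{1+y};$$

$$\text{(P):}\quad f(y)=\log y-9\log(1+y)-\frac{y^2}{2},\qquad \chi(y)=-\log(1+y).$$

In both cases $\chi$ is nonpositive, strictly decreasing and strictly convex on $[0,\infty)$.

**Lemma 1.** *For either $f$ there are constants $c_0,\pi_0$, $c>0$ and $0<\alpha<\beta$ such that $W(y)=c_0+\pi_0y-f(y)$ vanishes at $\alpha$ and $\beta$, has positive second derivative there, and satisfies*

$$W(y)\ge c\min\{1,(y-\alpha)^2,(y-\beta)^2\}\qquad(y>0).$$

*The numbers $\alpha$ and $\beta$ can be approximated within $\eta$ in time polynomial in $1/\eta$.*

The construction starts from a graph on $\{1,\dots,\nu\}$ with edge weights $w_{ij}\in\{0,1,2\}$ and an integer $1\le k<\nu$. Set $B=\nu^8$ and $Q=B^3$. Let $R$ be a multiple of $B^{-2}$ within $B^{-2}$ of $k\beta+(\nu-k)\alpha$. There is one product for each vertex, together with two or three *reference products*. We write the parameters as $(x,y)\in\mathbb R^3\times\mathbb R^\nu$ and assign $x$ a target $x^0$.

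- In (H), the reference products are $a,b$. Set $r=2+R$, $y_j=v_j$, $x=(v_a,v_b,\lambda)$ and $x^0=(1,1,6)$.
- In (P), the reference products are $a,b,c$, and the rates are eliminated by (2). Set $y_j=Qv_j$, $x=(v_a,v_b,v_c)$ and $x^0=(Q^{-4},\,Q^{-1},\,r-(1+R)Q^{-1}-Q^{-4})$. This target is positive for large $\nu$.

Table 1 lists three blocks of data. A *doubled period* is a pair made of the stated period and a second period with the same assortment and no sales.

**Table 1. The data blocks. Sales that are not listed are zero.**

| Block | Setting (H) | Setting (P) |
|---|---|---|
| 1 | A period $\{a\}$ with 3 sales. A period $\{a,b\}$ with 2 sales of each product. | A pair $(\{a\},\{a,b,c\})$ whose four sales counts equal their means under $x^0$ and a rate $\lambda^0$. |
| 2 | A period $\mathcal N$ with 3 sales of every product. For each vertex $j$, two periods $\{j\}$. | A doubled period $\mathcal N$ with $Q^2+1$ sales of every product. For each vertex $j$, a doubled period $\{b,j\}$ with 9 sales of $b$, and a pair $(\{a\},\{j\})$ with $Q^2$ sales of $a$. |
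| 3 | For $i<j$, $w_{ij}$ periods $\{i,j\}$. | For $i<j$, $w_{ij}$ doubled periods $\{b,i,j\}$, each with one sale of $b$. |

Here $\lambda^0$ is the least common denominator of the four choice probabilities, which is polynomially bounded in $\nu$.

The instance consists of $A$ copies of Block 1, $B$ copies of Block 2 and one copy of Block 3. Up to a constant, its log-likelihood is

$$L(x,y)=AL_1(x)+BL_2(x,y)+L_3(x,y),$$

where $L_i$ is the contribution of one copy of Block $i$. Block 2 makes $G(\mathcal N,E)$ complete. In (P) every pair contains a sale, so maximizers of $L$ correspond one-to-one to maximizers of (1).

For a set $Z$ of $k$ vertices, let $y^Z_j=\beta$ for $j\in Z$ and $y^Z_j=\alpha$ otherwise. Define

$$U(Z)=\sum_{i<j}w_{ij}\,\chi(y^Z_i+y^Z_j),\qquad \Delta=\chi(2\beta)-2\chi(\alpha+\beta)+\chi(2\alpha)>0.$$

**Lemma 2.** *Let $A$ be a suitable fixed power of $\nu$, and let $\nu$ be sufficiently large. There are disjoint compact convex sets $\mathcal C_Z$ of feasible points, indexed by the sets $Z$ of $k$ vertices, with the following properties.*

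*(i) On $\mathcal C_Z$ we have $\|y-y^Z\|_\infty\le\nu^{-2}$, and $L$ is strictly concave.*

*(ii) Every $(\Delta/2)$-optimal point lies in some $\mathcal C_Z$ with $U(Z)>\max U-\Delta$.*

The convexity of $\chi$ makes $U$ reward edges inside $Z$. The appendix chooses the weights $w_{ij}$ so that the best sets $Z$ reveal a clique, which proves Propositions 1 and 2.

## 5. Computing ML Estimates

The hard homogeneous instances have $r=\Theta(\nu)$, so their market share tends to one. The next result shows that this feature is essential.

**Proposition 3.** *For the homogeneous model and any $\varepsilon\in(0,1)$, a deterministic algorithm computes an $\varepsilon$-optimal estimate in time*

$$\exp\!\big(O\big((r+\log N)\log^2(N/\varepsilon)\big)\big).$$

*The implied constant is absolute, and no connectivity assumption is needed.*

For constant $\varepsilon$, the problem is therefore not NP-hard at any fixed share, or even for $r$ polylogarithmic in $N$, unless every problem in NP has a quasi-polynomial algorithm. By Proposition 2, under ETH the factor $r$ in the exponent cannot be replaced by $r^{1-c}$ for any $c>0$. (The hard instances have $N$ polynomial in $r$.)

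### 5.1. The MM step

We may assume that $1/\varepsilon$ is an integer. Fix a rate $0<\lambda\le2N^3$; the algorithm will try a grid of such values. Up to a constant, (1) equals

$$F(v)=\sum_jK_j\log v_j+\sum_t\phi_t(v(S_t)),\qquad \phi_t(x)=-m_t\log(1+x)-\frac{\lambda x}{1+x}.$$

Since $F$ tends to $-\infty$ at the boundary of $\mathcal V$, it has a global maximizer $v^*$, which we fix. Each $\phi_t$ is convex, with

$$\phi_t''(x)=\frac{m_t}{(1+x)^2}+\frac{2\lambda}{(1+x)^3}.\tag{3}$$

Hence any vector $\tau\ge0$ of tangency points gives a concave minorizer of $F$:

$$G_\tau(v)=\sum_jK_j\log v_j+\sum_t\big[\phi_t(\tau_t)+\phi_t'(\tau_t)(v(S_t)-\tau_t)\big].$$

We first guess each $1+v^*(S_t)$ within a constant factor. Let $k_0=\lceil10r\log(4T)\rceil$, let $e_j$ denote the unit vectors, and let $\mathcal B$ be the set of vectors $(r/k_0)(e_{j_1}+\dots+e_{j_{k_0}})$. For $\bar v\in\mathcal B$, define

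$$I_t=\Big\{x\ge0:\ \tfrac12\le\frac{1+x}{1+\bar v(S_t)}\le2\Big\},$$

$$\mathcal P(\bar v)=\{v\in\mathcal V:\ v_j\ge N^{-5}\text{ for all }j,\ v(S_t)\in I_t\text{ for all }t\}.$$

**Lemma 3.** *There is a $\bar v\in\mathcal B$ with $v^*\in\mathcal P(\bar v)$.*

The analysis uses the following quantities, which the algorithm need not know. Let $q_t=\phi_t''(v^*(S_t))$ and $h(x)=x-1-\log x$, and put

$$\|\delta\|_q^2=\sum_tq_t\,\delta(S_t)^2,\qquad H(v)=\sum_jK_j\,h(v_j/v_j^*),\qquad \operatorname{err}(\tau)=\sum_tq_t(\tau_t-v^*(S_t))^2.$$

**Lemma 4.** *Suppose that $v^*\in\mathcal P(\bar v)$, $\tau\in\prod_tI_t$ and $\operatorname{err}(\tau)\le E$. If $u\in\mathcal P(\bar v)$ maximizes $G_\tau$ over $\mathcal P(\bar v)$ to within $E$, then $F(u)\ge F(v^*)-33E$ and $H(u)=O(E)$.*

### 5.2. A branching MM algorithm

Lemma 4 controls the error of an MM step only up to a constant factor. The next lemma, which is the main step, shows that changing $O(r+\log N)$ coordinates recovers any constant factor. Its proof uses the global optimality of $v^*$, and stationarity alone would not suffice for the argument.

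**Lemma 5.** *There is an absolute constant $C$ with the following property. For every $u\in\mathcal V$ and integer $k_1\ge1$, some vector $d$ with at most $k_1+1$ nonzero entries, all in $[-4r,4r]$, satisfies*

$$\|u-v^*-d\|_q^2\le\frac{C(r+\log N)}{k_1}\,H(u).$$

The algorithm tries all such corrections. Let $k_1=\lceil C_1(r+\log N)\rceil$ for a sufficiently large absolute constant $C_1$. Let $\mathcal D$ be the set of vectors with at most $k_1+1$ nonzero entries, each a multiple of $\varepsilon/N^6$ in $[-4r,4r]$. Put $E_i=2^{-i}N^7$.

**Table 2. Branching MM algorithm for the homogeneous model.**

> **Main.** For each multiple $\lambda$ of $\varepsilon/(2T)$ in $(0,2N^3]$ and each $\bar v\in\mathcal B$ with $\mathcal P(\bar v)\neq\emptyset$, call Search$((\bar v(S_t))_t,\,0)$. Return the recorded point with the largest log-likelihood.
>
> **Search$(\tau,i)$.**
> 1. Find $u\in\mathcal P(\bar v)$ that maximizes $G_\tau$ to within $E_i$, and record $(u,\lambda)$.
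> 2. If $33E_i\le\varepsilon/2$, return.
> 3. For each $d\in\mathcal D$, let $\tau'_t$ be the point of $I_t$ nearest to $u(S_t)-d(S_t)$ for every $t$, and call Search$(\tau',i+1)$.

Along one branch, the bound on the error halves at every level. The enumeration serves to establish the complexity bound and is not proposed as a practical procedure.

## 6. Conclusions

With a known market share, periods that offer the same assortment can be pooled without losing concavity. Allowing two assortments per rate already makes estimation and the test for uniqueness intractable in the worst case, at every rational share. The assortment fixed effects model of AV is in this sense at the limit of what their guarantees allow. With a single rate, the difficulty is governed by the market share odds.

The hard instances are not typical samples from the model, so they do not rule out good average-case behavior of local methods. We also leave open whether the homogeneous model can be solved in polynomial time at a fixed share.

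# Appendix

We use three elementary properties of $h(x)=x-1-\log x$:

$$h(x)\ge\frac{(x-1)^2}{2\max\{1,x\}},\qquad h'(x)\le1,\qquad h(1-x)\le x^2\ \text{ for }0\le x\le\tfrac12.\tag{A1}$$

## A1. Proofs for Section 4

Throughout this section $\nu$ is sufficiently large. Asymptotic estimates are uniform in $k$ and $(w_{ij})$. In (P), constants may depend on the fixed share. We write $|\cdot|$ for the Euclidean norm.

**Proof of Lemma 1.** In (H),

$$f'(y)=\frac{3(1-y)^2}{y(1+y)^2},\qquad f''(y)=-\frac{3(y-1)(y^2-4y-1)}{y^2(1+y)^3}.$$

In (P), we have $(1+y)^2f''(y)=9-(1+y)^2-(1+1/y)^2$. This expression is strictly concave, equals 1 at $y=1$, and tends to $-\infty$ at both ends of $(0,\infty)$.

In either case there are $y_1<y_2$ such that $f''$ is negative on $(0,y_1)$, positive on $(y_1,y_2)$ and negative on $(y_2,\infty)$. Moreover, $f'(0+)=\infty$ and $f'(\infty)\le f'(y_1)$.

For $\pi\in(f'(y_1),f'(y_2))$, the function $f(y)-\pi y$ therefore has exactly two local maximizers, $\alpha(\pi)<y_1$ and $\beta(\pi)>y_2$. It tends to $-\infty$ at both ends. The difference between its two maximal values is

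$$\int_{\alpha(\pi)}^{\beta(\pi)}(f'(y)-\pi)\,dy.$$

As $\pi\downarrow f'(y_1)$, the negative part of this integral tends to zero and the positive part increases. As $\pi\uparrow f'(y_2)$, the reverse happens. The derivative of the integral is $\alpha(\pi)-\beta(\pi)<y_1-y_2$. Hence it has a unique zero $\pi_0$.

Take $\alpha=\alpha(\pi_0)$, $\beta=\beta(\pi_0)$, and let $c_0$ be the common maximal value. Then $W\ge0$ vanishes only at $\alpha$ and $\beta$, has $W''>0$ there, and diverges at both ends. This gives the stated bound. Finally, $\pi_0$ is a simple zero and $\alpha(\cdot),\beta(\cdot)$ are smooth near it, so nested bisection gives the approximations. □

The next lemma collects the properties that the two constructions share. In the formulas for the blocks we replace $v(\mathcal N)$ by $r$, and we use the resulting expressions to define $L_1,L_2,L_3$ off the feasible set as well.

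**Lemma A1.** *Let $\kappa=0$ in (H) and $\kappa=Q$ in (P). There is a fixed power $\Lambda\ge Q$ of $\nu$, independent of $A$, for which the following hold.*

*(a) The feasible set is the positive part of a hyperplane, and on it $|\sum_jy_j-R|\le\Lambda|x-x^0|$. It contains $(x^0,y)$ whenever $y>0$ and $\sum_jy_j=R$.*

*(b) For all $x>0$, $L_1(x)\le L_1(x^0)-\Lambda^{-1}\min\{1,|x-x^0|^2\}$.*

*(c) At feasible points, $L_2,L_3\le\Lambda$. If $|x-x^0|\le1/\Lambda$ and $y\in(0,2R]^\nu$, then $|\nabla_xL_2|,|\nabla_xL_3|\le\Lambda$. If in addition $y\in[\alpha/2,2\beta]^\nu$, then $L_1,L_2,L_3$ and their derivatives up to order three have norm at most $\Lambda$.*

*(d) For a number $C_2$ independent of $y$,*

$$L_2(x^0,y)=C_2+\sum_j\big(\kappa y_j+\tilde f(y_j)\big),\qquad L_3(x^0,y)=\sum_{i<j}w_{ij}\chi(y_i+y_j).$$

*Here $\tilde f\le f+B^{-2}$ on $(0,2R]$, and $|\tilde f-f|$ and $|\tilde f''-f''|$ are at most $B^{-2}$ on $[\alpha/2,2\beta]$.*

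**Proof.** Part (a) restates the share constraint.

*Part (b).* Let $\mathcal A$ be the set of reference products. The mean sales in Block 1 are $\mu_0=\lambda v_a/(1+v_a)$ in the first period and $\mu_i=\lambda v_i/(1+v(\mathcal A))$, $i\in\mathcal A$, in the second. They determine the parameters:

$$v_a=\frac{\mu_0-\mu_a}{\sum_{i\in\mathcal A}\mu_i-\mu_0},\qquad v_i=v_a\frac{\mu_i}{\mu_a},\qquad\lambda=\mu_0\frac{1+v_a}{v_a}.\tag{A2}$$

At the target parameters, $\mu$ equals the vector $z$ of observed counts, whose entries are polynomially bounded. The numbers $z_a$, $z_0-z_a$ and $\sum_{i\in\mathcal A}z_i-z_0$ are positive integers. On the box $\|\mu-z\|_\infty\le1/8$, the corresponding expressions in $\mu$ are thus at least $1/2$. The map (A2) has a polynomially bounded Lipschitz constant on this box.

The log-likelihood of the block falls short of its value at the target by $\sum_iz_ih(\mu_i/z_i)$. By (A1) and the monotonicity of $h$ on each side of 1, this shortfall is at least

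$$\frac{\min\{\|\mu-z\|_\infty,1/8\}^2}{4\|z\|_\infty}.$$

Combining the two estimates gives (b) in (H). In (P) the resulting inequality holds for every value of the rate, and in particular for the optimal one.

*Part (d).* In (H),

$$L_2=3(\nu+2)\log\frac{\lambda}{1+r}+3\log(v_av_b)-\lambda s+\sum_j\Big[3\log y_j-\frac{2\lambda y_j}{1+y_j}\Big],$$

$$L_3=-\lambda\sum_{i<j}w_{ij}\frac{y_i+y_j}{1+y_i+y_j}.$$

Setting $x=x^0$ gives (d) with $\tilde f=f$. In (P), formula (2) gives

$$L_2=(Q^2+1)\sum_{i\in\mathcal N}\log\frac{v_i}{r}+\sum_{j=1}^\nu\Big[9\log\frac{v_b}{v_b+v_j}+Q^2\log\frac{v_a(1+v_j)}{v_a+(1+2v_a)v_j}\Big],$$

$$L_3=\sum_{i<j}w_{ij}\log\frac{v_b}{v_b+v_i+v_j}.$$

Set $x=x^0$ and $\zeta=Qv_a/(1+2v_a)\le Q^{-3}$. We obtain the formulas in (d), with

$$\tilde f(y)-f(y)=\Big[Q^2\log(1+y/Q)-Qy+\frac{y^2}2\Big]-Q^2\log(1+\zeta/y).$$

The bracket lies in $[0,y^3/(3Q)]$, and its second derivative lies in $[0,2y/Q]$. The subtracted term lies in $[0,1/(Qy)]$, and its second derivative lies in $[0,2/(Qy^3)]$. Since $R=O(\nu)$, $B=\nu^8$ and $Q=B^3$, part (d) follows.

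*Part (c).* At feasible points, $L_2$ and $L_3$ are nonpositive in (P). In (H) they are sums of polynomially many terms $z\log\mu-\mu$ with $z\in\{0,3\}$, each bounded above by a constant.

Choose $\Lambda$ so large that $|x-x^0|\le1/\Lambda$ keeps each coordinate of $x$ within a factor of two of its target. Each $L_i$ is a sum of polynomially many logarithms and ratios of fixed-degree polynomials, with polynomially bounded coefficients. On the stated ranges, all denominators and all arguments of logarithms lie between an inverse polynomial and a polynomial. The only exceptions are the terms $\log y_j$, which do not involve $x$ and are regular on $[\alpha/2,2\beta]$. The remaining bounds follow after enlarging $\Lambda$. □

**Proof of Lemma 2.** Take $A=\Lambda^{12}$. Let $\mathcal C_Z$ be the set of feasible points with $|x-x^0|\le\Lambda^{-4}$ and $\|y-y^Z\|_\infty\le\nu^{-2}$. These sets are compact, convex and disjoint. Define

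$$L^0=AL_1(x^0)+B\big(C_2+(\kappa+\pi_0)R+\nu c_0\big).$$

*Comparison points.* Shift all coordinates of $y^Z$ by the same amount, at most $B^{-2}$, to obtain a vector $\hat y^Z$ with sum $R$. The point $(x^0,\hat y^Z)$ is feasible. By Lemma 1 and (d),

$$L(x^0,\hat y^Z)=L^0+U(Z)+o(1).\tag{A3}$$

*Part (ii).* Let $(x,y)$ be $(\Delta/2)$-optimal. Comparing it with any comparison point and using (b) and (c), we get

$$\frac A\Lambda\min\{1,|x-x^0|^2\}\le2(B+1)\Lambda+\frac\Delta2\le5\Lambda^2.$$

Hence $|x-x^0|\le\Lambda^{-4}$. By (a), $|\sum_jy_j-R|\le\Lambda^{-3}$, and in particular every $y_j\le2R$.

By (c), replacing $x$ by $x^0$ changes $BL_2+L_3$ by at most $(B+1)\Lambda^{-3}=o(1)$. Also $B(\kappa+|\pi_0|)\,|\sum_jy_j-R|=o(1)$. Parts (b) and (d) now give

$$L(x,y)\le L^0-B\sum_jW(y_j)+\sum_{i<j}w_{ij}\chi(y_i+y_j)+o(1).\tag{A4}$$

Since $\chi\le0$ and $|U|=O(\nu^2)$, relations (A3) and (A4) imply $\sum_jW(y_j)=O(\nu^{-6})$. By Lemma 1, each $y_j$ is within $O(\nu^{-3})$ of $\alpha$ or $\beta$.

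Let $Z$ be the set of coordinates near $\beta$. Because $\sum_jy_j=k\beta+(\nu-k)\alpha+o(1)$, the set $Z$ has exactly $k$ elements. Thus $(x,y)\in\mathcal C_Z$. The last sum in (A4) equals $U(Z)+O(1/\nu)$, so a second comparison with (A3) gives

$$U(Z)\ge\max U-\Delta/2-o(1)>\max U-\Delta.$$

*Part (i).* By (b), $\nabla^2L_1(x^0)\preceq-(2/\Lambda)I$. By the bound on third derivatives, $\nabla^2L_1\preceq-\Lambda^{-1}I$ on $\mathcal C_Z$.

Now let $\|y-y^Z\|_\infty\le\nu^{-2}$. By (d) and Lemma 1, $\nabla^2_{yy}L_2(x^0,y)\preceq-c'I$ for a constant $c'>0$, while $\nabla^2_{yy}L_3(x^0,y)$ has norm $O(\nu)$. Moving from $x^0$ to $x$ changes each matrix by at most $\Lambda^{-3}$. Hence $\nabla^2_{yy}L\preceq-I$ on $\mathcal C_Z$.

By (c), the second derivative of $L$ in a direction $(\xi,\eta)$ is therefore at most

$$-\Lambda^{11}|\xi|^2+2\Lambda^2\big(|\xi|^2+2|\xi||\eta|\big)-|\eta|^2,$$

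which is negative unless $(\xi,\eta)=0$. □

By Lemma 2, the maximum of $L$ is attained, and each $\mathcal C_Z$ contains at most one global maximizer. The instance has size polynomial in $\nu$ and can be written down in polynomial time.

**Proof of Proposition 1.** (i) Take $w=0$ and $k=\lfloor\nu/2\rfloor$. The likelihood is invariant under permutations of the vertex products. Some $\mathcal C_Z$ contains a global maximizer, so by symmetry each contains exactly one. By Lemma 2(ii), there are no others.

(ii) Let $(G_0,k)$ be an instance of the clique problem on $n_0$ vertices, with $3\le k\le n_0$. By adding isolated vertices, we may assume that $n_0$ is large. Build a weighted graph in three steps.

1. Take two disjoint copies of $G_0$ and give every edge weight 2.
2. Add a disjoint clique $Z_0$ on $k$ vertices. Give one of its edges weight 1 and the others weight 2. Call the $\nu_0=2n_0+k$ vertices created so far *main* vertices.
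3. Add $2\nu_0+1$ *auxiliary* vertices, pairwise joined with weight 1. Join each main vertex of current weighted degree $d$ to the first $2\nu_0-d$ auxiliary vertices, with weight 1.

The graph has $\nu=\Theta(n_0)$ vertices. Main vertices have weighted degree exactly $2\nu_0$, and auxiliary vertices have weighted degree at least $2\nu_0$. Exchanging the two copies of $G_0$ is an automorphism.

Let $w(Z)$ be the total edge weight inside $Z$. Expanding each term of $U$ in the indicators of its two endpoints gives

$$U(Z)=\text{const}-\big(\chi(2\alpha)-\chi(\alpha+\beta)\big)\sum_{i\in Z}\deg(i)+\Delta\,w(Z),$$

where $\chi(2\alpha)-\chi(\alpha+\beta)>0$.

Call $Z$ *good* if it is a $k$-clique in one copy of $G_0$. A good set has $w(Z)=k(k-1)$, and $w(Z_0)=k(k-1)-1$. Every other $k$-set has $w(Z)\le k(k-1)-2$. Indeed, it contains either a nonadjacent pair or an auxiliary vertex, and the latter lies in $k-1\ge2$ pairs of weight at most 1. Consequently, for some number $U_0$,

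$$U(Z)=U_0\ \text{ for good }Z,\qquad U(Z_0)=U_0-\Delta,\qquad U(Z)\le U_0-2\Delta\ \text{ otherwise}.\tag{A5}$$

If $G_0$ has no $k$-clique, Lemma 2 places every maximizer in $\mathcal C_{Z_0}$, so the maximizer is unique. If $G_0$ has a $k$-clique, every maximizer lies in $\mathcal C_Z$ for a good $Z$, and exchanging the two copies gives a different maximizer. Thus the maximizer is unique exactly when $G_0$ has no $k$-clique. □

**Proof of Proposition 2.** Use the instance just constructed, and let $N_0$ be its size. Given a $(\Delta/2)$-optimal estimate, we recover $Z$ by comparing each $y_j$ with a fixed rational number in $(\alpha,\beta)$. By Lemma 2 and (A5), this set is good if and only if $G_0$ has a $k$-clique.

Now repeat the whole data set $J$ times, where $J\ge(2N_0/\Delta)^{1/\gamma}$ is a polynomially bounded integer. This multiplies $L$ by $J$. The new size satisfies $N\le JN_0$, so $N^{1-\gamma}\le J\Delta/2$. An $N^{1-\gamma}$-optimal estimate for the repeated data therefore gives a $(\Delta/2)$-optimal point of $L$. This proves NP-hardness.

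In (H), $r=2+R=\Theta(n_0)$ and $N=n_0^{O(1)}$. A running time of $2^{o(r)}N^{O(1)}$ would decide the clique problem in time $2^{o(n_0)}$, contradicting ETH. □

## A2. Proofs for Section 5

In this section $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. Write $V_t^*=v^*(S_t)$ and $g_j=K_j/v_j^*$. The first-order conditions at $v^*$ state that, for some multiplier $\pi$,

$$g_j+\sum_{t:\,j\in S_t}\phi_t'(V_t^*)=\pi\qquad\text{for all }j.\tag{A6}$$

All points of $\mathcal V$ have the same coordinate sum. It follows that, for $v\in\mathcal V$,

$$0\le F(v^*)-F(v)=H(v)-D(v),\tag{A7}$$

where

$$D(v)=\sum_t\big[\phi_t(v(S_t))-\phi_t(V_t^*)-\phi_t'(V_t^*)(v(S_t)-V_t^*)\big].$$

**Proof of Lemma 3.** We have $-(m_t+\lambda)\le\phi_t'\le0$. Applying (A6) to a product with $v_j^*\ge r/n$ gives $\pi\le Mn/r\le N^3$. For every $j$ we then have $g_j\le N^3+M+\lambda T\le N^5$. Since $K_j\ge1$, it follows that $v_j^*\ge N^{-5}$.

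Draw $j_1,\dots,j_{k_0}$ independently from the distribution $v^*/r$, and form the corresponding $\bar v\in\mathcal B$. Then $\bar v(S_t)$ is a sum of independent variables in $[0,r/k_0]$. It has mean $V_t^*$ and variance at most $rV_t^*/k_0$. By Bernstein's inequality,

$$\Pr\Big(|\bar v(S_t)-V_t^*|>\tfrac12(1+V_t^*)\Big)\le2\exp\Big(-\frac{(1+V_t^*)^2/4}{2(r/k_0)\,(V_t^*+(1+V_t^*)/6)}\Big)\le2e^{-k_0/(10r)}\le\frac1{2T}.$$

Some $\bar v$ avoids all $T$ of these events. For that vector, $(1+V_t^*)/(1+\bar v(S_t))\in[2/3,2]$ for all $t$. □

**Proof of Lemma 4.** On $I_t$, the quantity $1+x$ varies by a factor of at most 4. By (3), $q_t/64\le\phi_t''\le64q_t$ there. Taylor's theorem gives, for $v\in\mathcal P(\bar v)$,

$$\frac1{128}\sum_tq_t(v(S_t)-\tau_t)^2\le F(v)-G_\tau(v)\le32\sum_tq_t(v(S_t)-\tau_t)^2,\tag{A8}$$

and likewise $D(v)\le32\|v-v^*\|_q^2$. Hence

$$F(v^*)\ge F(u)\ge G_\tau(u)\ge G_\tau(v^*)-E\ge F(v^*)-33E.$$

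This proves the first claim and shows that $F(u)-G_\tau(u)\le33E$. The lower bound in (A8), the assumption on $\operatorname{err}(\tau)$ and the triangle inequality give $\|u-v^*\|_q^2\lesssim E$. By (A7), $H(u)=F(v^*)-F(u)+D(u)\lesssim E$. □

To prove Lemma 5, number the products so that $g_1\le\dots\le g_n$, and put $\eta_j=\|e_j-e_1\|_q$. The next bound expresses the fact that moving weight onto a single product cannot improve on $v^*$.

**Lemma A2.** *Let $0\le b\le v^*$ coordinatewise, with $\omega=b(\mathcal N)>0$, and put $\rho=\sum_ig_ib_i^2/v_i^*$. Then, for every $j$,*

$$\eta_j^2\lesssim\frac{\rho}{\omega^2}+g_j\Big(1+\frac1\omega\Big).$$

**Proof.** Let $\theta=1/(2(1+\omega))$ and $v=v^*-\theta b+\theta\omega e_j$. Since $\theta\le1/2$, we have $v\in\mathcal V$.

Since $\theta\omega\le1/2$, every $x$ between $V_t^*$ and $v(S_t)$ satisfies $1+x\le2(1+V_t^*)$. By (3), $\phi_t''(x)\ge q_t/8$ for such $x$. Therefore

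$$D(v)\ge\frac{\theta^2}{16}\|\omega e_j-b\|_q^2.$$

The last two inequalities in (A1) give

$$H(v)\le\sum_iK_i\,h(1-\theta b_i/v_i^*)+g_j\theta\omega\le\theta^2\rho+g_j\theta\omega.$$

By (A7), $D(v)\le H(v)$. Dividing by $\theta^2\omega^2/16$ yields

$$\|e_j-b/\omega\|_q^2\le16\Big[\frac\rho{\omega^2}+2g_j\Big(1+\frac1\omega\Big)\Big].$$

The same bound holds with $e_1$ in place of $e_j$, because $g_1\le g_j$. The triangle inequality completes the proof. □

**Proof of Lemma 5.** Let $\delta=u-v^*$ and $\Gamma=\sum_j|\delta_j|\eta_j$. We first prove that

$$\Gamma^2\lesssim(r+\log N)\,H(u).\tag{A9}$$

The first inequality in (A1) gives

$$\sum_j\frac{g_j\delta_j^2}{\max\{u_j,v_j^*\}}\le2H(u).\tag{A10}$$

Let $\mathcal J=\{j:u_j\le2v_j^*\}$.

*Products in $\mathcal J$.* Put $\sigma_j=v_1^*+\dots+v_j^*$. Apply Lemma A2 with $b_i=v_i^*$ for $i\le j$ and $b_i=0$ otherwise. Then $\omega=\sigma_j$ and $\rho\le g_j\sigma_j$, so $\eta_j^2\lesssim g_j(1+1/\sigma_j)$. For $j\ge2$ we have $v_j^*/\sigma_j\le\log(\sigma_j/\sigma_{j-1})$. Since $v_1^*\ge N^{-5}$,

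$$\sum_j\frac{v_j^*\eta_j^2}{g_j}\lesssim r+\sum_j\frac{v_j^*}{\sigma_j}\le r+1+\log\frac r{v_1^*}\lesssim r+\log N.$$

By the Cauchy–Schwarz inequality and (A10),

$$\Big(\sum_{j\in\mathcal J}|\delta_j|\eta_j\Big)^2\le\Big(\sum_{j\in\mathcal J}\frac{g_j\delta_j^2}{v_j^*}\Big)\Big(\sum_j\frac{v_j^*\eta_j^2}{g_j}\Big)\lesssim(r+\log N)H(u).$$

*Products outside $\mathcal J$.* Suppose that there are any. They satisfy $\delta_j\ge u_j/2$, so (A10) gives $\sum_{j\notin\mathcal J}g_j\delta_j\le4H(u)$.

Apply Lemma A2 with $b=(v^*-u)^+$. By (A10), $\rho\le2H(u)$. Since $\delta(\mathcal N)=0$, we also have $0<\sum_{j\notin\mathcal J}\delta_j\le\omega\le r$. Thus

$$\Big(\sum_{j\notin\mathcal J}\delta_j\eta_j\Big)^2\le\omega\sum_{j\notin\mathcal J}\delta_j\eta_j^2\lesssim\rho+(1+\omega)\sum_{j\notin\mathcal J}g_j\delta_j\lesssim(1+r)H(u).$$

The two estimates together prove (A9).

*Sampling.* Since $\delta(\mathcal N)=0$, we can write $\delta=\sum_j\delta_j(e_j-e_1)$. If $\Gamma=0$, then $\|\delta\|_q=0$ and we take $d=0$. Otherwise, draw $j$ with probability

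$$p_j=\frac{|\delta_j|\eta_j}{2\Gamma}+\frac{|\delta_j|}{2\|\delta\|_1},$$

and set $X=(\delta_j/p_j)(e_j-e_1)$. Then $\mathbb EX=\delta$ and $\mathbb E\|X\|_q^2\le2\Gamma^2$. The entries of $X$ are at most $2\|\delta\|_1\le4r$ in absolute value.

The average $d$ of $k_1$ independent copies of $X$ has at most $k_1+1$ nonzero entries, all in $[-4r,4r]$. It satisfies $\mathbb E\|\delta-d\|_q^2\le2\Gamma^2/k_1$. Some realization meets this bound, and (A9) finishes the proof. □

**Proof of Proposition 3.** *The grid of rates.* For any $v\in\mathcal V$, the optimal rate is $M/P$, where $P=\sum_tv(S_t)/(1+v(S_t))\le T$. Some product has weight at least $r/n$ and is offered at least once, so $P\ge r/(n+r)\ge N^{-2}$. The optimal rate therefore lies in $[M/T,N^3]$.

Rounding this rate up to the grid multiplies it by $1+\theta$, with $0\le\theta\le\varepsilon/(2M)$. This lowers (1) by $Mh(1+\theta)\le\varepsilon/2$. It thus suffices to show that, for each grid value $\lambda$, some recorded $u$ has $F(u)\ge F(v^*)-\varepsilon/2$.

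*A successful branch.* Fix $\lambda$ and take $\bar v$ from Lemma 3. We show by induction that, at each level $i$, some call has $\operatorname{err}(\tau)\le E_i$. Note that $\sum_tq_t\le M+2\lambda T\le N^5$. The initial call therefore has error at most $r^2N^5\le E_0$.

Suppose that a call at level $i$ has $\operatorname{err}(\tau)\le E_i$ and reaches Step 3, so that $E_i>\varepsilon/66$. Lemma 4 gives $H(u)\lesssim E_i$. If $C_1$ is large enough, Lemma 5 provides a sparse vector $d'$ with $\|u-v^*-d'\|_q^2\le E_i/8$. Round its entries toward zero to obtain $d\in\mathcal D$. Then

$$\|d-d'\|_q^2\le N^5(n\varepsilon/N^6)^2\le\varepsilon N^{-5}\le E_i/8,$$

and hence $\|u-v^*-d\|_q^2\le E_i/2$. Because $V_t^*\in I_t$, projecting $u(S_t)-d(S_t)$ onto $I_t$ does not increase its distance from $V_t^*$. The corresponding child call has $\operatorname{err}(\tau')\le E_{i+1}$, as required.

At the last level, Lemma 4 gives $F(u)\ge F(v^*)-33E_i\ge F(v^*)-\varepsilon/2$.

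*Running time.* There are $(N/\varepsilon)^{O(1)}$ rates and at most $n^{k_0}=\exp(O(r\log^2N+\log N))$ vectors $\bar v$. Each search tree has depth $O(\log(N/\varepsilon))$ and branching factor $|\mathcal D|=(N/\varepsilon)^{O(r+\log N)}$. The total number of calls is within the stated bound.

Step 1 maximizes a concave function with polynomially bounded gradient over an explicitly given rational polytope. The ellipsoid method does this to the required additive accuracy in polynomial time (Grötschel et al. 1988). The slopes $\phi_t'(\tau_t)$ can first be rounded to $O(\log(N/\varepsilon))$ bits within the tolerance $E_i$, so bit lengths do not grow with the depth. Finally, comparing the recorded log-likelihoods in finite precision loses at most a further $\varepsilon$, which is absorbed by running the algorithm with $\varepsilon/2$ in place of $\varepsilon$. □
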